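# How Many Thresholds Does Online Data Utility Maximization Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Wu and Zhu buy crowdsensed data under a budget by comparing each instance with an efficiency threshold that is updated in stages. They prove a competitive ratio of 0.1218 when every instance contributes a vanishing fraction of the optimum. We determine how far such algorithms can be improved for monotone submodular utilities, under random arrival order and the same assumption. First, we construct an input on which no algorithm with $m$ stages beats $\alpha_m=1-(m/(m+1))^m$, even if it knows the input. With their stage budgets, no update rule reaches 0.574. Second, we show that $m$ stages attain $\alpha_m$ when the optimal value is known. Finally, we give an algorithm that needs no such knowledge and has ratio $1-1/e-(1+o(1))/(2em)$ as $m$ grows. By the example, the constant $1/(2e)$ is optimal.**

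***Index Terms*—Crowdsensing, Submodular secretary problem, Budget constraint, Threshold algorithms, Competitive ratio.**

## I. Introduction

A data collector who buys training data from a crowd must often answer each worker immediately. A convenient policy is to post a threshold and buy every instance whose marginal utility per unit cost reaches it. Li, Wu and Zhu [1] revise this threshold in stages of geometrically increasing length. They tune the stage lengths and a shrinkage factor, and obtain the ratio 0.1218 for small contributions.

Under a large cardinality constraint, Abdi et al. [2] recently reached the optimal ratio $1-1/e$. Their threshold moves continuously in time and jumps at every acceptance. This leaves the central design question of [1] open. *What is the best ratio that a given number of stages can achieve?*

**Challenges.** *First*, an impossibility result must cover algorithms that learn their thresholds from the data, so the input cannot be tailored to the thresholds. *Second*, each stage sees only part of the optimal solution, and rejected instances never return. *Third*, searching for the right threshold uses up stages.

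**Our approach.** We assume a monotone submodular utility, random order and small contributions. Put

$$\alpha_m=1-\Big(\frac m{m+1}\Big)^m=1-\frac1e-\frac1{2em}+O(m^{-2}).$$

- We build one input on which every threshold attracts only instances that barely reach it. It limits $m$ stages to $\alpha_m$ (Theorem 1) and the stage budgets of [1] to less than 0.574 (Corollary 1).
- We prove that $m$ stages attain $\alpha_m$, for every $m$, when the optimal value is known (Theorem 2). Earlier thresholding algorithms obtained this ratio with $m$ complete passes over the data [3], [4].
- We remove the knowledge of the optimal value at the cost of a $1+o(1)$ factor in the number of stages (Theorem 3).

Thus $(1+o(1))/(2e\Delta)$ stages are necessary and sufficient for the ratio $1-1/e-\Delta$ as $\Delta\to0$.

## II. System Model and Problem Formulation

### A. System Model

There are $n$ instances, and instance $x$ has cost $c_x>0$. The budget is normalized to 1. Instances arrive at independent uniform times in $[0,1]$, and each is accepted or rejected irrevocably on arrival. When $n$ is known, these times can be simulated from a uniformly random order.

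### B. Data Utility

The utility $V$ is monotone and submodular, with $V(\emptyset)=0$. Write $V(x\mid S)=V(S\cup\{x\})-V(S)$. If $S$ is the accepted set, the *efficiency* of $x$ is $V(x\mid S)/c_x$. Let $R$ be an optimal set of cost at most 1, and let $\mathrm{OPT}=V(R)>0$.

This is the submodular secretary problem with a knapsack constraint, with which [1, Sec. VI] identifies its problem. The particular score in [1, Eq. (1)] is additive. Our algorithms cover nonnegative additive scores, while our impossibility results concern the submodular class.

### C. Problem Formulation

**Definition 1 (Ratio).** *An input is $\lambda$-small if $V(\{x\})\le\mathrm{OPT}/\lambda$ for all $x$. The ratio of an algorithm is the limit, as $\lambda\to\infty$, of the infimum of $\mathbb E[V(S)]/\mathrm{OPT}$ over $\lambda$-small inputs.*

**Definition 2 (Threshold algorithm).** *A threshold algorithm posts a threshold before seeing the next instance. It accepts the instance exactly when its efficiency reaches the threshold and its cost fits the budget currently released. A stage is a period with a constant threshold.*

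Thresholds, stage lengths and budget releases may be randomized and may depend on all past observations. The selection rule of [1, Sec. III-B] has this form. We seek the best ratio achievable with at most $m$ stages.

## III. Online Algorithms

### A. Overview

Alg. 1 receives a target $W$ with $0<W\le\mathrm{OPT}$. Alg. 2 receives no estimate and finds its thresholds by watching its own spending. Both evaluate $V$ only on instances that have arrived, and neither accepts an instance that would exceed the budget.

### B. Selecting Data Instances with a Known Target

Alg. 1 takes the thresholds of the multi-pass algorithms in [3], [4] and gives each of them one $m$-th of a single pass. The whole budget is released at the start.

**Algorithm 1: Fixed Thresholds**

```
for j = 1, ..., m do
    during ((j−1)/m, j/m], post θ_j = (m/(m+1))^j · W
```

### C. Updating the Efficiency Threshold without a Target

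Fix $0<\varepsilon\le1/50$. Let $\eta$ be sufficiently small in terms of $\varepsilon$, with $1/\eta$ an integer, and set

$$\kappa=\eta/\varepsilon,\qquad\delta=\eta^{2/3},\qquad w=\delta\eta/4.$$

Alg. 2 works in *cycles*. Let $u$ be the budget used, including any amount written off. Let $v=V(S)$, and let $N$ be the number of cycles begun. The *lead* of spending over time is

$$D(t)=u+wN-(1+\delta)(t-\eta^2).\tag{1}$$

The algorithm maintains a level $h$ at which spending is slow. Each cycle tries a lower threshold. If spending stays slow, that threshold becomes the new level. Otherwise the algorithm returns to $h$ until time catches up.

**Algorithm 2: Adaptive Thresholds**

```
reject all instances until time η²                  // the sample
U ← value of a 1/2-approximate solution on the sample
if U = 0 then stop
h ← 4U/η⁴;  N ← 0
while h > η²U do                                    // one cycle
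    N ← N + 1
    if ε⁴ ≤ u < 1 − ε⁴ then b ← κ                   // central cycle
    else b ← εη
    if the cycle is central and fewer than 1/η
       fine cycles have ended in a descent
    then d ← ηh                                     // fine cycle
    else d ← min{h/2, κ·v·u^(−3/2)}, or h/2 if u = 0  // coarse cycle
    post h − d until D = 0 or
       this cycle has spent at least b              // trial stage
    if D = 0 then h ← h − d                         // descent
    else post h until D = 0                         // waiting stage
post h; whenever D = 0, write off w (u ← u + w)     // final stage

Throughout, stop as soon as u > 1 − w.
```

The value $U$ can be computed in polynomial time by Sviridenko's $(1-1/e)$-approximation for monotone submodular maximization under a knapsack constraint [5].

## IV. Theoretical Analysis

We normalize $\mathrm{OPT}=1$ in all proofs.

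### A. An Input That Limits Every Threshold Algorithm

**Theorem 1.** *For every $\varepsilon>0$ and $\lambda\ge1$ there is a $\lambda$-small input with equal costs on which the following holds. For every threshold algorithm, even one that knows the input but not the arrival order, with probability at least $1-\varepsilon$,*

$$V(S)\le\Big(1-\prod_j\frac1{1+\beta_j}+\varepsilon\Big)\mathrm{OPT},$$

*where $\beta_j$ is the amount spent in stage $j$. Consequently, an algorithm with at most $m$ stages has ratio at most $\alpha_m$.*

*Proof.* Choose integers $L\ge\max\{3,2/\varepsilon\}$, $k\ge\max\{L,\lambda\}$ and $K\ge(k+L)/\varepsilon$. Every instance costs $1/k$. The input consists of a set $R$ of $k$ instances and disjoint classes $X_2,\dots,X_L$.

An instance is *above $i$* if it lies in $R$ or in some $X_j$ with $j>i$. For $i=L,\dots,2$, let $n_i$ count the instances above $i$, and give $X_i$ exactly $K^2n_i^2$ members. Put $a_i=i/L$ and $C_i=1-a_i+2/L$. Define

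$$\phi_{L+1}=0,\qquad\phi_i(S)=\min\Big\{C_i,\ \phi_{i+1}(S)+\frac{a_i|S\cap X_i|}k\Big\},$$

$$V(S)=1-\Big(1-\frac{|S\cap R|}k\Big)\big(1-\phi_2(S)\big).$$

Truncation preserves monotone submodularity, so every $\phi_i$ is monotone and submodular. Also $\phi_{i+1}\le\phi_i\le1$. A new member of $R$ has marginal utility $(1-\phi_2)/k$. Any other new instance has marginal utility $(1-|S\cap R|/k)\,\phi_2(x\mid S)$. Both are nonnegative, nonincreasing in $S$, and at most $1/k$. Hence $V$ is monotone and submodular, $\mathrm{OPT}=V(R)=1$, and the input is $\lambda$-small.

*Which instances pass.* Suppose $S\cap R=\emptyset$. Members of $R$ have efficiency $1-\phi_2$, and new members of $X_j$ have efficiency

$$\min\Big\{a_j,\ k\min_{2\le l\le j}(C_l-\phi_l)\Big\}.\tag{2}$$

Nothing passes a threshold above 1. For $\theta\le1$, let $i=i(\theta)$ be the least $i\ge2$ with $a_i\ge\theta$. Classes below $i$ fail. We claim that if an instance above $i$ passes, then $X_i$ passes.

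For a higher class, this follows from (2). Suppose a member of $R$ passes. If $i=2$, then $k(C_2-\phi_2)\ge1-\phi_2\ge\theta$. If $i>2$, then $\phi_2\le1-\theta<1-a_i+1/L$, so $C_l-\phi_l>1/L\ge1/k$ for all $l\le i$. This proves the claim.

*Which instances are accepted.* Fix an instance above $i$. The number of members of $X_i$ that arrive after it is uniform on $\{0,\dots,|X_i|\}$. A union bound shows that, with probability at least $1-L/K$, the following holds at all times and for all $i$: while an instance above $i$ remains, at least $Kn_i$ members of $X_i$ remain.

Call an acceptance *regular* if it comes from $X_{i(\theta)}$. Suppose the condition just stated currently holds and all acceptances so far are regular. The next arrival is uniform among the remaining instances. By the claim, its probability of being an irregular acceptance is at most $1/K$ times its probability of being a regular one. There are at most $k$ acceptances. Summing over arrivals, all acceptances are regular with probability at least $1-(L+k)/K\ge1-\varepsilon$.

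*The resulting utility.* On this event, put $b_i=|S\cap X_i|/k$ and $H_i=1+2/L-\phi_i(S)$. Since $H_i\ge a_i$,

$$H_{i+1}-H_i\le a_ib_i\le H_ib_i.$$

Therefore $V(S)=\phi_2(S)\le(1+2/L)\big(1-\prod_i(1+b_i)^{-1}\big)$. Each stage buys from a single class, so $\prod_i(1+b_i)\le\prod_j(1+\beta_j)$. This gives the stated bound. With at most $m$ stages, the AM–GM inequality gives $\prod_j(1+\beta_j)\le(1+1/m)^m$. □

In [1], a piecewise point $r\in(0,1)$ determines the stage budgets: at most $r^i$ may be spent before the last $i$ stages.

**Corollary 1.** *With these stage budgets, every rule for updating the threshold has ratio at most*

$$1-\prod_{i\ge0}\frac1{1+(1-r)r^i},$$

*for any number of stages. At the value $r=0.439$ chosen in [1], this is less than $0.574$.*

*Proof.* Number the stages backward from 0, padding with $\beta_i=0$, and put $\ell_i=(1-r)r^i$. Every tail sum of $\beta_i-\ell_i$ is nonpositive. The weights $1/(1+\ell_i)$ are positive and increasing. Concavity and summation by parts give

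$$\sum_i\ln\frac{1+\beta_i}{1+\ell_i}\le\sum_i\frac{\beta_i-\ell_i}{1+\ell_i}\le0.$$

Now apply Theorem 1. For $r=0.439$, we have $\prod_i(1+\ell_i)\le e^{r^4}\prod_{i=0}^3(1+\ell_i)<2.344$. □

### B. Acceptance Rates

Condition on the instances rejected in an initial period $[0,t_0]$, which may be empty. Suppose that afterward the acceptance rule depends only on time and on the *record* of accepted instances and their arrival times.

An unaccepted instance $x$ outside the initial sample is *eligible* at time $t$ if it would be accepted were it to arrive then. This depends only on the record, which does not reveal whether $x$ was already rejected. Let $y_x(t)$ be the total time for which $x$ has been eligible. Eligibility times are also used in [2].

**Lemma 1.** *Relative to the record, an eligible instance $x$ is accepted at rate $1/(1-t_0-y_x)$. For bounded nonnegative weights $a_x(t)$ determined by the record before $t$,*

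$$M(t)=\sum_{x\text{ accepted at }s\le t}a_x(s)-\int_{t_0}^t\sum_{x\text{ eligible}}\frac{a_x(s)}{1-t_0-y_x(s)}\,ds$$

*is a martingale. If each accepted weight is always at most $p$, and their sum is always at most $p'$, then $\mathbb E\sup_t|M(t)|\le2\sqrt{pp'}$.*

*Proof.* A possible record occurs exactly when its instances arrive at the recorded times and every other instance avoids the times at which it is eligible. These are separate conditions on independent arrival times. Given the record, the arrival time of an unaccepted $x$ is therefore uniform on a set of measure $1-t_0-y_x(t)$ that contains $(t,1]$. This gives the rate, and $M$ is the corresponding compensated sum. Its quadratic variation is at most $pp'$, so Doob's $L^2$ inequality gives the bound. □

### C. The Ratio with a Known Target

**Theorem 2.** *For every $m\ge1$, $\lambda\ge1$ and $0<W\le\mathrm{OPT}$, Alg. 1 satisfies*

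$$\mathbb E[V(S)]\ge\alpha_mW-12\,\mathrm{OPT}/\sqrt\lambda$$

*on $\lambda$-small inputs. Hence, when $\mathrm{OPT}$ is known, the best ratio with $m$ stages is exactly $\alpha_m$.*

*Proof.* Consider the process that uses the same thresholds and ignores the budget. It agrees with Alg. 1 until its first overflow. Let $u_j$ be its spending after stage $j$, and let $g_j$ be $W$ minus its utility then. The sequence $j\theta_j$ is nondecreasing for $j\le m$, so

$$j\theta_j/m\le\theta_m,\qquad W/\theta_j\le e\qquad(1\le j\le m).\tag{3}$$

By submodularity, the marginal utilities of the accepted members of $R$ sum to at most 1.

Apply Lemma 1 with $t_0=0$. In stage $j$, give $x\in R$ the weight $(V(x\mid S)-\theta_jc_x)^+W/\theta_j$, and give other instances weight zero. Let $M_j$ be the martingale increment over stage $j$. Then $M^*=\sup|M|$ has expectation at most $2e/\sqrt\lambda$.

Throughout stage $j$,

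$$\sum_{x\in R}(V(x\mid S)-\theta_jc_x)^+\ge V(R\cup S)-V(S)-\theta_j\ge g_j-\theta_j.$$

Each acceptance yields $\theta_j$ times its cost plus a nonnegative surplus, and eligible instances are accepted at rate at least 1. Thus

$$g_{j-1}-g_j\ge\theta_j(u_j-u_{j-1})+\frac{g_j-\theta_j}m+\frac{\theta_jM_j}W.$$

Since $\theta_j/\theta_{j+1}=1+1/m$, for $j<m$ this rearranges to

$$\frac{g_j}{\theta_{j+1}}+u_j\le\frac{g_{j-1}}{\theta_j}+u_{j-1}+\frac1m-\frac{M_j}W.$$

Summing from $g_0/\theta_1=1+1/m$ and using (3), we get, for $1\le j\le m$,

$$g_{j-1}-\theta_j(1-u_{j-1})\le j\theta_j/m+M^*\le\theta_m+M^*.\tag{4}$$

*Case 1: The first overflow occurs in stage $j$.* Up to and including the overflowing instance, this stage adds utility at least $\theta_j(1-u_{j-1})$. Alg. 1 obtains all of it except at most $1/\lambda$. By (4), its utility is at least $W-\theta_m-M^*-1/\lambda$.

*Case 2: There is no overflow.* Put $\psi(y)=\min\{e,1/(1-y)\}$. We claim that the final set satisfies

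$$V(x\mid S)\le\theta_mc_x\psi(y_x(1))\qquad(x\in R\setminus S).\tag{5}$$

This is clear if the final efficiency of $x$ is below $\theta_m$. That efficiency cannot reach $\theta_1$, because $x$ was rejected. If it lies in $[\theta_{j+1},\theta_j)$ with $1\le j<m$, then $x$ was eligible throughout stages $j+1,\dots,m$. Hence $1-y_x(1)\le j/m$, and (3) gives (5).

Let $\Psi(t)=\theta_m\sum_{x\in R\setminus S}c_x\psi(y_x(t))$, so $\Psi(0)\le\theta_m$. Let $M'$ be the martingale of Lemma 1 with weights $\theta_mc_x\psi(y_x)$ on $R$. The downward jumps of $\Psi$ are the accepted weights. Since $\psi'(y)\le\psi(y)/(1-y)$, its continuous increase is at most their compensator. Thus $\Psi(1)\le\theta_m-M'(1)$, and (5) gives

$$1-V(S)\le\Psi(1)\le\theta_m+|M'(1)|.$$

An accepted weight is at most $e$ times the marginal utility of its instance, so $\mathbb E|M'(1)|\le2e/\sqrt\lambda$.

In both cases, $V(S)\ge\alpha_mW-M^*-|M'(1)|-1/\lambda$. Take expectations and use $4e+1<12$. Theorem 1 gives optimality. □

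### D. The Ratio without a Target

**Theorem 3.** *Without any estimate of $\mathrm{OPT}$, the best ratio of a threshold algorithm with at most $m$ stages is*

$$1-\frac1e-\frac{1+o(1)}{2em}\qquad(m\to\infty).$$

*Alg. 2 attains this asymptotic ratio with suitable parameters.*

By Definition 1, $\lambda$ tends to infinity before $m$ does. We prove three lemmas first. Below, $O(\cdot)$ hides absolute constants. The notation $o(\cdot)$ refers to $\eta\to0$ with $\varepsilon$ fixed, uniformly over inputs. In particular, $\kappa=o(\delta)$, $\delta^2=o(\eta)$ and $w=o(\eta)$.

**Lemma 2.** *Alg. 2 uses at most $(1+19\varepsilon)/\eta$ stages and at most $2/\eta$ cycles. It stops at a time $T\le1-\delta/4$.*

*Proof.* At most $1/\kappa+2\varepsilon^4/(\varepsilon\eta)+1\le2\varepsilon/\eta$ cycles reach their spending limit $b$. Each uses at most two stages. Every other completed cycle uses one stage and ends in a descent. There are at most $1/\eta$ fine descents, and $O(\log(1/\eta))$ descents that halve $h$.

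Every past threshold is at least half the current $h$. Hence $h\le2v/u$ at the start of a cycle with $u>0$. Consider the cycles that start with $u\in[z,2z)$, and let $v_0$ be the utility at the first such start. Then $h\le2v_0/z$, while each coarse descent that does not halve $h$ lowers it by at least $\kappa v_0(2z)^{-3/2}$. There are at most $2^{5/2}\sqrt z/\kappa$ such descents. Summing over $z=1/2,1/4,\dots$ gives at most $14/\kappa$.

So both counts are at most $(1+18\varepsilon)/\eta+O(\log(1/\eta))$. Finally, $D\ge0$ until the algorithm stops, $u\le1$, and $wN\le\delta/2$. By (1), $T\le\eta^2+(1+\delta/2)/(1+\delta)\le1-\delta/4$. □

Order $R$ arbitrarily and define

$$\mu_x(t)=V\big(x\mid S\cup\{x'\in R:x'<x\}\big).$$

Each $\mu_x$ is nonincreasing and vanishes once $x$ is accepted. Moreover, $\sum_{x\in R}\mu_x=V(R\cup S)-v$, which starts at 1. Let $R'$ be the part of $R$ outside the sample, and put

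$$g=1-v,\qquad P=\sum_{x\in R\cap S}c_x,$$

$$\sigma=\sum_{x\in R'}(\mu_x-hc_x)^+,\qquad Y=\sum_{x\in R'}(\mu_x-hc_x)^+y_x.$$

We have $0\le\sigma\le1$, and $\sigma$ increases only at descents. Since $V(R\cup S)$ is nondecreasing,

$$\text{the total decrease of }\sigma\text{ in any interval is at most the increase of }v.\tag{6}$$

Write $\theta$ for the posted threshold, and treat a write-off as a purchase with $\theta=0$ and zero gain. In sums and integrals over jumps, the state is evaluated just before the jump.

**Lemma 3.** *For fixed $\varepsilon,\eta$, the following hold with probability tending to 1 as $\lambda\to\infty$, uniformly over $\lambda$-small inputs.*

*(a) Every instance that passes a posted threshold costs at most $\eta^3$ and fits the budget. On $[\eta^2,T]$,*

$$g\le h(1-P)+\sigma+2\eta^2.\tag{7}$$

*(b) In each cycle $D\le2b$, and in the final stage $D\le2w$.*

*(c) On every subinterval of $[\eta^2,T]$,*

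$$\sum_{x\text{ accepted}}e^u\big(V(x\mid S)-\theta c_x\big)\ge\int e^u(\sigma+Y)\,dt-\eta^2.$$

*Also, $P(t)\ge\int_{\eta^2}^t\sum_{x\in R'\text{ eligible}}c_x\,ds-\eta^2$ for all $t\in[\eta^2,T]$.*

*Proof.* (a) The sum of $\mu_x(0)$ over the sampled members of $R$ has mean $\eta^2$ and variance at most $1/\lambda$. With probability tending to 1, it lies in $[\eta^2/2,2\eta^2]$. Condition on such a sample. Then (7) follows from $g\le\sum_{x\in R}\mu_x$.

By submodularity, the sampled members of $R$ have utility at least $\eta^2/2$. Thus $\eta^2/4\le U\le1$, and all posted thresholds are at least $\eta^4/8$. A passing instance costs at most $\gamma=8/(\lambda\eta^4)$. For large $\lambda$ we have $\gamma\le\eta^3\le w$, so it fits.

(c) Every $x\in R'$ with $\mu_x>hc_x$ is eligible. It is accepted at rate at least $1+y_x$, and its surplus $V(x\mid S)-\theta c_x$ is at least $\mu_x-hc_x$. Apply Lemma 1 on $R'$, once with weights $e^u(V(x\mid S)-\theta c_x)^+$ and once with weights $c_x$. The expected maximal errors are at most $2e/\sqrt\lambda$ and $2\sqrt\gamma$. Markov's inequality gives (c).

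(b) Here we condition on the full history, including rejections. At threshold $\theta$, the expected spending rate is

$$A_\theta(t)=\frac1{1-t}\sum_{\substack{x\text{ not yet arrived}\\V(x\mid S)\ge\theta c_x}}c_x.$$

Real spending minus the integral of this rate is a martingale with quadratic variation at most $\gamma$. With probability tending to 1, its absolute value stays below $w/3$.

A trial stage of length $\ell$ that ends in a descent spends $(1+\delta)\ell-w$. Therefore $A_\theta\le1+\delta$ at some time in that stage.

For each trial stage, let $\tau$ be the first such time, if there is one. Freeze the set of instances counted in $A_\theta(\tau)$. For $t\ge\tau$, the cost of its unarrived members, divided by $1-t$, is a martingale. It dominates $A_\theta(t)$ by submodularity, and its conditional variance at time $1-\delta/4$ is at most $8\gamma/\delta$. Apply Doob's inequality and a union bound over the at most $2/\eta$ cycles. With probability tending to 1, every level $h$ produced by a descent satisfies $A_h\le1+\delta+w/3$ from then until $T$.

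Posting such a level for time $\ell$ therefore spends at most $(1+\delta)\ell+w$. The initial level is never posted: the first trial threshold is at least $\eta^{-2}/2$, so that trial spends at most $2\eta^2<b$. Hence $D\le b+\gamma+2w\le2b$ in each cycle, and $D\le2w$ in the final stage. □

From now on, fix a run on which Lemma 3 holds. The rest of the argument is deterministic. Define the *deficit*

$$\Lambda=e^ug-1.$$

It starts at zero, and it is positive exactly when $v<1-e^{-u}$.

**Lemma 4.** *For every interval $(s,t]$ of the run after the sample,*

$$\Lambda(t)-\Lambda(s)\le I_1+I_2-\delta\int_s^t\sigma\,dt'+o(\eta),\tag{8}$$

*where*

$$I_1=\int e^u(g-\theta-\sigma)\,du,\qquad I_2=e\Big(\sigma(t)D(t)+\int D\,d\sigma^-\Big),$$

*and $d\sigma^-$ records the sizes of the downward jumps of $\sigma$.*

*Proof.* A purchase of cost $c\le w$ and gain $a$ changes $\Lambda$ by at most $e^u(cg-a)+ec^2$. The last terms sum to at most $ew$. Lemma 3(c) gives

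$$\Lambda(t)-\Lambda(s)\le I_1+\int e^u\sigma\,du-\int e^u(\sigma+Y)\,dt'+o(\eta).$$

By (1), $du\le dD+(1+\delta)\,dt'$. Since $D\ge0$, and $e^u\le e$ is nondecreasing, integration by parts gives $\int e^u\sigma\,dD\le I_2$. It remains to bound $\int e^u(\delta\sigma-Y)\,dt'$.

Let $\sigma_0$ be the part of $\sigma$ due to instances with $y_x<2\delta$. Then $\delta\sigma-Y\le2\delta\sigma_0-\delta\sigma$. Set $h=\infty$ before time $\eta^2$, and define the nonincreasing function

$$H(t)=\sum_{x\in R'}\min\{\mu_x(0),h(t)c_x\}\in[0,1].$$

An instance counted in $\sigma_0(t)$ has $\mu_x(t)<h(t-2\delta)c_x$, since otherwise it was eligible throughout the last $2\delta$ units of time. Hence $\sigma_0(t)\le H(t-2\delta)-H(t)$, whose integral is at most $2\delta$. The remaining term is therefore at most $4e\delta^2-\delta\int\sigma\,dt'$. □

*Proof of Theorem 3.* Theorem 1 gives the upper bound. For the algorithm, we show that

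$$\Lambda(T)\le\eta/2+O(\varepsilon\eta)+o(\eta).\tag{9}$$

We may assume $\Lambda(T)>0$. We first show that such a run stays close to the curve $v=1-e^{-u}$, and then estimate its loss precisely.

*Step 1: A rough bound.* By (6) and Lemma 3(b), $I_2=O(\kappa)$ on every interval. Every accepted instance had efficiency at least half the current $h$, so $hP\le2$. With (7), this gives

$$g-\theta-\sigma\le\min\{h-\theta,3\}-hP+2\eta^2.\tag{10}$$

Consider $\int\min\{h-\theta,3\}\,du$. Purchases at threshold $h$ contribute nothing, and write-offs contribute at most $\eta^2$. Fine trial stages contribute at most $2\eta$, because their efficiencies are at least $h/2$ and $v\le1$.

For $0<z\le1$, the coarse trial stages that begin with $u<z$ and $\Lambda>-\delta$ contribute

$$O(\varepsilon\eta+\kappa\sqrt z)+o(\eta).\tag{11}$$

Indeed, those that begin at $u_0<\varepsilon\eta$ spend $O(\varepsilon\eta)$ in total. Each of the others starts with $v\le u_0+\delta$ and stays within $u\in[u_0,3u_0]$. Thus $d=O(\kappa(u^{-1/2}+\delta u^{-3/2}))$. Integrating over $[\varepsilon\eta,3z]$ gives (11).

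Suppose $\Lambda\le-\delta$ at some time. Apply (8) from just before the last jump that takes $\Lambda$ above $-\delta$. A trial stage then in progress contributes $O(\kappa)$ by (10), and (11) covers all later coarse trial stages. Thus $\Lambda(T)\le-\delta+O(\kappa)<0$, a contradiction.

So (11) applies throughout the run. On every interval,

$$\Lambda(t)-\Lambda(s)+\int hP\,du+\delta\int\sigma\,dt'\le O(\kappa).$$

The deficit starts at zero and ends positive. Therefore, over the whole run,

$$g=e^{-u}+O(\kappa),\qquad\int hP\,du=O(\kappa),\qquad\int\sigma\,dt=O(\kappa/\delta).\tag{12}$$

*Step 2: The level follows $e^{-u}$.* Take a time $t$ with $u\le1-\varepsilon^4/2$, and put $\ell=\eta^{1/6}$. By (1) and Lemma 3(b), $u$ grows by $O(\ell)$ during $[t,t+\ell]$, so the run does not stop in this interval. By (12) and (6), $\sigma\ge\sigma(t)-O(\ell)$ throughout it. The last bound in (12) gives $\sigma(t)=O(\ell+\kappa/(\delta\ell))=o(1)$. With (7),

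$$\sigma=o(1)\quad\text{and}\quad h\ge e^{-u}-o(1)\qquad\text{whenever }u\le1-\varepsilon^4/2.\tag{13}$$

Now take the start of a central cycle, and consider the last $\delta+O(\eta^3)$ units of spending before it. By (12), their average efficiency is $e^{-u}+o(1)$. Each was bought at a threshold of at least $\min\{(1-\eta)h,\ h-\kappa(\varepsilon^4/2)^{-3/2}\}$. Hence

$$h\le e^{-u}+o(1)\qquad\text{at the start of every central cycle.}\tag{14}$$

If $1/\eta$ fine descents preceded a central cycle, then (14), applied at the first central cycle, would give $h\le e^{-1-\varepsilon^4}+o(1)$. This contradicts (13). Thus every central cycle is fine.

*Step 3: $\sigma$ varies little in central cycles.* At a central descent, let $a$ be the total cost of the instances $x\in R'$ with $\mu_x>\theta c_x$. The descent raises $\sigma$ by at most $\eta ha\le\eta a$. These instances were eligible throughout the cycle, which lasted at least $w/2$. By Lemma 3(c), the total increase $J$ of $\sigma$ at central descents satisfies

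$$J\le(2\eta/w)(P^*+\eta^2),$$

where $P^*$ is the value of $P$ at the last central descent. If there is none, $J=0$.

That descent has $u\le1-\varepsilon^4+\kappa$. By (13), $h\ge1/3$ during the next $\varepsilon^4/4$ units of spending. So (12) gives $P^*=O(\kappa/\varepsilon^4)$, and $J=O(\kappa/(\delta\varepsilon^4))=o(1)$.

The central cycles are consecutive, and $\sigma=o(1)$ when they begin. Hence both the maximum and the total decrease of $\sigma$ during them are $o(1)$.

*Step 4: The precise bound.* Apply (8) to the whole run. We have $D\le2\kappa$ in central cycles and $D\le2\varepsilon\eta$ elsewhere. Step 3 and (6) give $I_2=O(\varepsilon\eta)+o(\eta)$.

By (10), waiting stages and the final stage contribute at most $O(\eta^2)$ to $I_1$. Coarse trial stages that begin with $u<\varepsilon^4$ contribute at most $O(\varepsilon\eta)+o(\eta)$ by (11). The other coarse trial stages begin with $u\ge1-\varepsilon^4$ and have $d\le2\kappa$, so they contribute at most $O(\kappa\varepsilon^4)$.

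Finally, consider a fine trial stage that begins at time $s$ with spending $u_0$. During it, $g\le g(s)-\theta(u-u_0)$. Using (7) at time $s$,

$$g-\theta-\sigma\le d-\theta(u-u_0)+(\sigma(s)-\sigma)+2\eta^2.$$

Each such stage spends at most $2\kappa$. By Step 3, the last two terms contribute $o(\eta)$ over all fine stages together. By (14), the first two terms contribute at most

$$e^{u_0+\kappa}\Big(\frac{d^2}{2\theta}+\eta^3d\Big)\le(1+o(1))\frac{\eta^2}2$$

per stage, since $d=\eta h$ and $\theta=(1-\eta)h$. There are at most $(1+2\varepsilon)/\eta+1$ fine trial stages. This proves (9).

Since $u(T)>1-w$, we conclude that

$$v(T)=1-e^{-u(T)}(1+\Lambda(T))\ge1-\frac1e-\frac\eta{2e}\big(1+O(\varepsilon)+o(1)\big).$$

This holds with probability tending to 1 as $\lambda\to\infty$. Given $m$, choose $1/\eta=\lfloor m/(1+19\varepsilon)\rfloor$, so that Lemma 2 limits the algorithm to $m$ stages. Let $m\to\infty$ and then $\varepsilon\to0$. □

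## V. Evaluation

The table gives rounded values of the exact ratio in Theorem 2. They are worst-case guarantees for small contributions and a known optimal value.

| Stages $m$ | 1 | 2 | 3 | 5 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha_m$ | 0.5000 | 0.5556 | 0.5781 | 0.5981 | 0.6145 | 0.6303 | 0.6321 |

Corollary 1 also applies to algorithms that know the optimal value. So three stages of Alg. 1 guarantee more than any number of stages can under the stage budgets of [1] with $r=0.439$. For large $m$, Alg. 2 does so without knowing the optimal value.

## VI. Related Work

**The Secretary Problem.** Bateni et al. [6] gave a constant ratio for submodular utilities under a knapsack constraint. Zhao et al. [7] used multi-stage thresholds in crowdsourcing, and [1] tuned that design. Under a cardinality constraint $k\to\infty$, Abdi et al. [2] proved that $1-1/e$ is optimal among all online algorithms, without assuming small contributions. Our results assume small contributions, allow arbitrary costs, and determine the dependence on the number of stages.

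Steering a price by the pace of spending appears in [2], [8]. Splitting utility into payment and surplus is standard in posted pricing [9]. Lemma 1 is closely related to the eligibility-time and deletion arguments of [2].

**Algorithms with Few Thresholds.** Norouzi-Fard et al. [3] obtained $\alpha_m$ with $m$ passes over a stream. They also showed that the single-threshold sieve algorithm remains limited to $1/2$ in random order. Liu and Vondrák [4] obtained $\alpha_m$ in MapReduce and proved it optimal for their thresholding algorithm, using an input built for the given thresholds.

The product form of our utility and the AM–GM step come from [4]. The nested truncations and class sizes in Theorem 1 make a single randomly ordered input work against all adaptive thresholds.

## VII. Conclusion

For monotone submodular utilities with small contributions in random order, the best ratio with $m$ threshold stages is exactly $1-(m/(m+1))^m$ when the optimal value is known. Without that knowledge, the loss from $1-1/e$ has the same leading term $1/(2em)$. The exact ratio for a fixed $m$ and an unknown optimum remains open. Our hard input is very large, and we do not know whether an input of size polynomial in $\lambda$ and $1/\varepsilon$ gives the same bound.
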